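# MULTI-SPLITTINGS THAT TERMINATE IN FINITELY MANY STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that real stationary multi-splitting iterations with local subproblems can be made to terminate. For $w<n$, every nonsingular matrix of order $n$ has, after its rows are reordered, a block pentadiagonal approximate inverse with blocks of order at most $w$ for which the iteration is exact in fewer than $n/w$ steps. For almost every matrix this balance of sparsity and steps is optimal within a factor of five. For matrices with nonzero principal minors, we deduce that restricted additive Schwarz with one layer of overlap and suitable interface matrices terminates in $O(K)$ steps on $K$ subdomains. Cross points are allowed, but the subdomains must be linked by faces comparable in size to the average interface. Finally, let an irreducible matrix with nonzero principal minors be a sum of two or more pieces. Under a symmetry condition on the zero patterns, real diagonal shifts and positive weights give the iteration any real characteristic polynomial. These are existence theorems in exact arithmetic.

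**Key words.** multi-splittings, dissolutions, nilpotent iterations, optimal Schwarz methods, inverse eigenvalue problems

**AMS(MOS) subject classifications.** 65F10, 65N55, 15A29

## 1. Introduction

Suppose that a real system
$$Ax=b$$
of order $n$ is to be solved by $K$ processors, each of which can afford only a small subproblem. O'Leary and White [14] proposed combining the subproblems through the stationary iteration
$$x_{i+1}=x_i+G(b-Ax_i),\qquad G=\sum_k D_kB_k^{-1},$$
with diagonal weights $D_k$. They obtained the $B_k$ in two ways: from overlapping blocks of unknowns, and from a decomposition $A=\sum_kA_k$ by adding a diagonal shift to each piece. They called the second construction a *dissolution*. Their theorems give sufficient conditions for convergence, and their experiments vary the block size and the shifts in search of a good rate.

We ask how good the best choice is. For both constructions, under mild assumptions, the answer is that $I-GA$ can be made nilpotent.

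Earlier results of this kind depend on a special geometry, on global communication, or on complex parameters. Schwarz methods with exact Dirichlet-to-Neumann conditions terminate in $K$ steps on $K$ strips [12]. This extends to decompositions without cycles [13] and has an algebraic form for banded matrices [9]; see also [2]. For arbitrary decompositions, Gander and Kwok [8] obtain termination by letting every subdomain communicate with every other. Friedland [7] proved that if all principal minors of $A$ are nonzero, then a *complex* diagonal $G$ can give $GA$ any spectrum. This yields termination in $n$ steps, but it fails over the reals.

We prove three results, all with real parameters.

1. After a reordering of the equations, every nonsingular system has a multi-splitting with $K=\lceil n/w\rceil\ge2$ subproblems of order at most $5w$ that terminates in $K-1$ steps. The matrix $A$ may be dense.
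2. If the principal minors of $A$ are nonzero and the subdomains are linked by sufficiently large faces, then modifying the interface blocks in restricted additive Schwarz gives termination in $O(K)$ steps. Only adjacent subdomains exchange data. To our knowledge, this is the first such result for general coefficients and decompositions with cycles or cross points.
3. If $A$ is irreducible with nonzero principal minors, $K\ge2$, and $A$ and $\sum_k|A_k|$ have symmetric zero patterns, then a dissolution can have any real characteristic polynomial. In particular, every decomposition of an irreducible symmetric positive definite matrix into symmetric pieces has a terminating dissolution.

The parameters depend on all of $A$, as Dirichlet-to-Neumann maps do. We give no bound on their size or on the cost of finding them, and we make no claim of numerical stability.

The definitions and proofs are in § 2. In § 3 we apply them to subdomains, mesh lines and finite elements, and § 4 contains a small example in exact numbers.

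## 2. Terminating multi-splittings: definitions and theory

All matrices are real. We write $e_i$ for the $i$th unit vector and $A_{PQ}$ for the submatrix with rows $P$ and columns $Q$. The first two notions below are those of [14].

**DEFINITION.** A *multi-splitting* of $A$ consists of splittings $A=B_k-C_k$, $k=1,\dots,K$, with $B_k$ nonsingular, and nonnegative diagonal matrices $D_k$ with sum $I$. It is a *dissolution* of $A=\sum_kA_k$ if $B_k=A_k+E_k$ with $E_k$ diagonal. We put
$$G=\sum_kD_kB_k^{-1},\qquad H=I-GA,$$
and say that the multi-splitting *terminates in $m$ steps* if $H^m=0$.

In that case $x_m=A^{-1}b$ for every $b$ and $x_0$, and
$$A^{-1}=(I+H+\dots+H^{m-1})G.\tag{2.1}$$

*Example.* There are two simple obstacles. First, if $A$ is symmetric positive definite and $G$ is symmetric, then $H$ is diagonalizable, so termination forces $G=A^{-1}$. This applies to diagonal $G$, and to dissolutions with symmetric pieces and scalar weights. Second, let $n=K=3$ and $A_k=e_ke_{k+1}^T$, with indices modulo 3. Then $A$ is a permutation matrix, and every dissolution has $\operatorname{tr}(GA)=0$. Thus $\operatorname{tr}H=3$, and no dissolution converges.

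Our plan is to make $GA$ itself nilpotent, in a way that survives perturbation. We then move all its eigenvalues to a small number $\sigma$ and divide $G$ by $\sigma$. This device comes from the study of spectrally arbitrary patterns [3], [10], and Lemma 1 is a form of the bifurcation lemma of [4].

**DEFINITION.** Let $\mathcal S$ be a linear space of matrices, let $G\in\mathcal S$, and put $X=GA$. We call $G$ *free* for $(A,\mathcal S)$ if every matrix has the form $SA+XZ-ZX$ with $S\in\mathcal S$ and $Z$ arbitrary.

**LEMMA 1.** *Let $G$ be free. For every $\tilde X$ near $X=GA$ there are a free $\tilde G\in\mathcal S$ and a nonsingular $V$ with $\tilde GA=V\tilde XV^{-1}$. They can be chosen so that $\tilde G\to G$ and $V\to I$ as $\tilde X\to X$.*

*Proof.* The derivative of $(\tilde G,V)\mapsto V^{-1}\tilde GAV$ at $(G,I)$ is $(S,Z)\mapsto SA+XZ-ZX$. It is onto, so the map has a continuous local right inverse through $(G,I)$. Surjectivity is an open condition, so $\tilde G$ is free when it is near $G$. □

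Divide the indices into $K$ consecutive *groups* of size $w$, allowing the last to be smaller. Let $A^{(m)}$ be the principal submatrix on the first $m$ groups. Let $\mathcal S_m$ be the space of block pentadiagonal matrices of the same order, that is, those whose $(i,j)$ block vanishes for $|i-j|>2$. A subspace is *visible* on a set of indices if none of its nonzero vectors vanishes on that set. Among subspaces of a fixed dimension this is an open condition.

**LEMMA 2.** *Let $A^{(m)}$ and $A^{(m+1)}$ be nonsingular, and let $G$ be free for $(A^{(m)},\mathcal S_m)$. Suppose that $\ker G$ and $\ker G^T$ are visible on the union of groups $m-1$ and $m$, where group $0$ is empty. Then $G\oplus0$ is free for $(A^{(m+1)},\mathcal S_{m+1})$.*

*Proof.* Let $T$ be the identity with its last block column replaced by that of $(A^{(m+1)})^{-1}$. Then, for some matrix $C$,
$$T=\begin{bmatrix}I&T_1\\0&T_2\end{bmatrix},\qquad A^{(m+1)}T=\begin{bmatrix}A^{(m)}&0\\C&I\end{bmatrix},\tag{2.2}$$
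and $\det T_2=\det A^{(m)}/\det A^{(m+1)}\ne0$. With $X=GA^{(m)}$ we have
$$T^{-1}(G\oplus0)A^{(m+1)}T=X\oplus0.\tag{2.3}$$
We must therefore show that the matrices
$$\begin{bmatrix}I&-T_1T_2^{-1}\\0&T_2^{-1}\end{bmatrix}
\begin{bmatrix}S_{11}A^{(m)}+S_{12}C&S_{12}\\S_{21}A^{(m)}+S_{22}C&S_{22}\end{bmatrix}
+\begin{bmatrix}XZ_{11}-Z_{11}X&XZ_{12}\\-Z_{21}X&0\end{bmatrix}$$
fill the whole space. Here $S_{11}\in\mathcal S_m$, the columns of $S_{12}$ and the rows of $S_{21}$ are arbitrary vectors supported on groups $m-1$ and $m$, and $S_{22}$ is arbitrary. We fill the four positions in turn, each modulo the preceding ones.

Position $(1,1)$ is filled by $S_{11}$ and $Z_{11}$, since $G$ is free. Position $(1,2)$ is filled by $S_{12}+XZ_{12}$, since $\operatorname{range}X=\operatorname{range}G$ and $\ker G^T$ is visible on the two groups. Position $(2,1)$ is filled by $(T_2^{-1}S_{21}-Z_{21}G)A^{(m)}$, since $\ker G$ is visible there. Position $(2,2)$ is filled by $T_2^{-1}S_{22}$. □

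The next proof lengthens Jordan chains at their two ends alternately, which keeps both kernels within reach of the next group. A similar alternation occurs in Fiedler's pentadiagonal companion matrix [5].

**THEOREM 1.** (a) *Let $1\le w<n$ and $K=\lceil n/w\rceil$, and suppose that $A^{(1)},\dots,A^{(K)}=A$ are nonsingular. Then there is a block pentadiagonal $G$ with*
$$(I-GA)^{K-1}=0.$$
*It belongs to a multi-splitting in which $D_k$ is the coordinate projection on group $k$, and $B_k$ is the identity outside its principal submatrix on groups $k-2,\dots,k+2$.*

(b) *For every $A$ outside a set of measure zero and every $m\ge1$, any $G$ with $(I-GA)^m=0$ has at least $n^2/m$ nonzero entries.*

Every nonsingular matrix satisfies the hypothesis of (a) after a permutation of its rows. In (a), the number of nonzero entries times the number of steps is less than $5n^2$. By (b), for almost every matrix no sparsity pattern brings this product below $n^2$.

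*Proof.* (a) For $m=1,\dots,K-1$ we construct $G_m$ with the following properties.

1. $G_m$ is free for $(A^{(m)},\mathcal S_m)$.
2. $X=G_mA^{(m)}$ has nullity $w$, and $X^m=0$.
3. One of $\ker G_m$ and $\ker G_m^T$ is visible on group $m$, and the other is visible on group $m-1$ or on group $m$.

Take $G_1=0$. Given $G_m$ with $m<K-1$, Lemma 2 shows that $G_m\oplus0$ is free. By (2.3) and Lemma 1, for every $Y$ near $X\oplus0$ there is a free $G_{m+1}$ with
$$G_{m+1}A^{(m+1)}=VTYT^{-1}V^{-1}$$
and $V$ near $I$. Consequently
$$\ker G_{m+1}=A^{(m+1)}VT\ker Y,\qquad \operatorname{range}G_{m+1}=VT\operatorname{range}Y.$$
We use one of
$$Y_1=\begin{bmatrix}X&\eta N_1\\0&0\end{bmatrix},\qquad Y_2=\begin{bmatrix}X&0\\\eta N_2&0\end{bmatrix},$$
where $\eta>0$ is small, the $w$ columns of $N_1$ span a complement of $\operatorname{range}X$, and $N_2$ maps $\ker X$ bijectively onto $\mathbb R^w$. Both matrices have nullity $w$ and vanishing $(m+1)$st power. Their kernels and ranges do not depend on $\eta$.

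If $\ker G_m$ is visible on group $m$, take $Y_1$. Its kernel is $\ker X\oplus0$ and its range is $\mathbb R^{mw}\oplus0$. By (2.2), as $\eta\to0$ the space $\ker G_{m+1}$ tends to
$$\{(A^{(m)}v,\,Cv):v\in\ker X\}.$$
This is visible on group $m$, because $A^{(m)}\ker X=\ker G_m$. The space $\ker G_{m+1}^T$ tends to $0\oplus\mathbb R^w$, which is visible on group $m+1$.

Otherwise $\ker G_m^T$ is visible on group $m$, and we take $Y_2$. Its kernel is $0\oplus\mathbb R^w$ and its range is $\operatorname{range}X\oplus\mathbb R^w$. Now $\ker G_{m+1}$ tends to $0\oplus\mathbb R^w$, while $\ker G_{m+1}^T$ tends to
$$\{(\ell,\,-T_2^{-T}T_1^T\ell):\ell\in\ker G_m^T\},$$
which is visible on group $m$. In either case property 3 holds for small $\eta$, and the induction is complete.

One more application of Lemma 2 shows that $G_{K-1}\oplus0$ is free for $(A,\mathcal S_K)$. By (2.3), the matrix $X_*=(G_{K-1}\oplus0)A$ satisfies $X_*^{K-1}=0$. For small $\sigma\ne0$, Lemma 1 gives $\tilde G\in\mathcal S_K$ with $\tilde GA$ similar to $X_*+\sigma I$. Put $G=\tilde G/\sigma$. Then $I-GA$ is similar to $-X_*/\sigma$, as required.

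Since $G$ is nonsingular, its rows in group $k$ are independent. They are supported on groups $k-2,\dots,k+2$. Complete them to a nonsingular matrix on these groups, extend by the identity, and call the result $B_k^{-1}$. Then $G=\sum_kD_kB_k^{-1}$.

(b) The matrices $H$ with $H^m=0$ form finitely many similarity classes. Put $\nu_j=\dim\ker H^j-\dim\ker H^{j-1}$. The class of $H$ is a manifold of dimension
$$n^2-\sum_{j=1}^m\nu_j^2\le n^2-n^2/m.$$
Fix a class and a pattern with fewer than $n^2/m$ positions. The smooth map $(G,H)\mapsto G^{-1}(I-H)$, defined for nonsingular $G$ with that pattern, has a domain of dimension less than $n^2$. Its image has measure zero. Only countably many such images occur. □

We turn to sparse matrices and subproblems that retain the equations of $A$ in their interiors. Partition the indices into $K\ge2$ *subdomains* $\Omega_k$. An index $j\notin\Omega_k$ is *adjacent* to $\Omega_k$ if $a_{ij}\ne0$ or $a_{ji}\ne0$ for some $i\in\Omega_k$. Let $\Gamma_k$ consist of the indices in $\Omega_k$ that are adjacent to another subdomain, and put
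$$\Lambda_k=\Omega_k\setminus\Gamma_k,\qquad \Delta_k=\Gamma_k\cup\{j:j\text{ is adjacent to }\Omega_k\}.$$
Write $\Gamma=\bigcup_k\Gamma_k$ and $\Lambda=\bigcup_k\Lambda_k$.

**DEFINITION.** In a *Schwarz multi-splitting*, $D_k$ is the coordinate projection on $\Omega_k$. On $\Lambda_k\cup\Delta_k$ the matrix $B_k$ equals the principal submatrix of $A$ plus an *interface matrix* supported on $\Delta_k\times\Delta_k$. Elsewhere $B_k$ is the identity.

Zero interface matrices give restricted additive Schwarz with one layer of overlap [1]. Nonzero ones give an algebraic form of its optimized version [15], [9]. Note that we allow them to act on the layers on both sides of a cut.

**THEOREM 2.** *Let all principal minors of $A$ be nonzero, and let $w\ge1$ be an integer. Suppose that there is a tree on $\{1,\dots,K\}$ and, for each orientation $(k,l)$ of each edge, a set $\Gamma_{kl}\subset\Omega_k$ of $6w$ indices adjacent to $\Omega_l$. Suppose that these sets are pairwise disjoint. Then some Schwarz multi-splitting terminates in $\lceil|\Gamma|/w\rceil$ steps.*

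*Proof.* We first order $\Gamma$. Follow a closed walk that traverses each edge of the tree once in each direction. For a step from $k$ to $l$, list $3w$ unused indices of $\Gamma_{kl}$ and then $3w$ unused indices of $\Gamma_{lk}$. Immediately after the first step entering $l$, list the indices of $\Gamma_l$ that belong to none of the chosen sets.

Along this list the subdomain changes only in the middle of a step. Two indices from different subdomains that are fewer than $3w$ places apart must therefore belong to the same step. Thus every index fewer than $3w$ places from a member of $\Gamma_k$ lies in $\Delta_k$.

The principal minors of
$$S=A_{\Gamma\Gamma}-A_{\Gamma\Lambda}A_{\Lambda\Lambda}^{-1}A_{\Lambda\Gamma}$$
are quotients of principal minors of $A$. With $q=\lceil|\Gamma|/w\rceil$, Theorem 1 gives a nonsingular $G_\Gamma$ such that $(I-G_\Gamma S)^{q-1}=0$. Its nonzero entries join indices fewer than $3w$ places apart, so its rows in $\Gamma_k$ are supported on $\Delta_k$. Complete these rows to a nonsingular matrix $N_k$ on $\Delta_k$. Choose the $k$th interface matrix so that eliminating $\Lambda_k$ from the local matrix leaves the Schur complement $N_k^{-1}$. Then $B_k$ is nonsingular.

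Let $r$ be a residual and $y=Gr$ the correction. The rows of $A$ in $\Lambda_k$ involve only unknowns in $\Omega_k$, where $y$ agrees with $B_k^{-1}r$. Hence $(Ay)_\Lambda=r_\Lambda$, and after the first step the residual always vanishes on $\Lambda$.

When $r_\Lambda=0$, the local solution on $\Delta_k$ is $N_kr_{\Delta_k}$. Thus $y_\Gamma=G_\Gamma r_\Gamma$, and the next residual on $\Gamma$ is $(I-SG_\Gamma)r_\Gamma$. Since $I-SG_\Gamma$ is similar to $I-G_\Gamma S$, the residual vanishes after $q-1$ further steps. □

In a dissolution, the off-diagonal entries of every $B_k$ are prescribed. The next theorem shows that the diagonals and weights still give complete control of the spectrum. Its proof uses widely separated scales, as in Fisher and Fuller [6], and one very large gain near a degenerate configuration, as in Wang's work on pole placement [16].

**THEOREM 3.** *Let $A=\sum_{k=1}^KA_k$, $K\ge2$, be irreducible with nonzero principal minors. Suppose that $A$ and $\sum_k|A_k|$ have symmetric zero patterns. Then every real monic polynomial of degree $n$ is the characteristic polynomial of $H$ for some dissolution whose weights $D_k$ have positive diagonals. In particular, some dissolution terminates in $n$ steps.*

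*Proof.* The case $n=1$ is immediate, so let $n\ge2$. Write $\chi_m(M)$ for the sum of the principal minors of $M$ of order $m$. Given real $\kappa_1,\dots,\kappa_n$, we must arrange that $\chi_m(GA)=\kappa_m$ for all $m$. Let $A_k=(a_{ij}^k)$ and $d_{kj}=(D_k)_{jj}$.

*Step 1. Ordering.* Take a spanning tree of the graph of $A$. Number a leaf 1 and its neighbor 2, and continue so that each $i\ge3$ has a neighbor in $\{2,\dots,i-1\}$. Number the pieces so that $a_{21}^1\ne0$.

Write $i\sim j$ if $i\ne j$ and some $a_{ij}^k\ne0$. This relation is symmetric. For $i\ge3$, let $p(i)$ be the least $j\ge2$ with $j\sim i$, so that $p(i)<i$.

Put $\tau_0=-a_{11}/a_{12}$. Fix nonzero numbers $\pi_k$ with sum zero and $-\pi_1a_{21}^1/\tau_0>0$. For $i,j\ge2$ define
$$\gamma_{ij}=\sum_k\pi_k^2a_{ij}^k/d_{kj}.$$
This depends only on the weights at $j$. If $i\sim j$, it is an unbounded, hence nonconstant, rational function on the open simplex of these weights. We shall choose the weights so that all such $\gamma_{ij}$ are nonzero, and set
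$$\rho_2=1,\qquad \rho_i=\rho_{p(i)}\gamma_{p(i),i}/\gamma_{i,p(i)}\quad(i\ge3).$$

*Step 2. A system with a nonsingular zero.* For $\theta=(\tau,r_3,\dots,r_n)$ let
$$r=(0,1,r_3,\dots,r_n)^T,\qquad \ell=(-\tau,1,\rho_3r_3,\dots,\rho_nr_n)^T.$$
Factor $A=L\operatorname{diag}(\sigma_j)U$ with $L$ and $U$ unit triangular, and put $s=L^{-1}r$ and $t=U^{-T}\ell$. If the subscript $[m]$ denotes restriction to the first $m$ indices, then
$$\phi_m(\theta):=\ell_{[m]}^T(A_{[m]})^{-1}r_{[m]}=\sum_{j\le m}s_jt_j/\sigma_j.$$
We choose the weights at $2,\dots,n$ and a point $\theta_0$ with nonzero components so that $(\phi_2,\dots,\phi_n)$ vanishes at $\theta_0$ and has a nonsingular Jacobian there.

We have $s_1=0$, $s_2=1$, $t_1=-\tau$ and $t_2=1+\tau a_{12}/a_{11}$. Thus $s_2t_2$ has a simple zero at $\tau=\tau_0$, and we fix this value. For $i>m$ put
$$(\alpha_i^m,\beta_i^m)=\Big(\sum_{j\le m}L_{ij}s_j,\ \sum_{j\le m}U_{ji}t_j\Big).$$
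We maintain the following property:

$(*)$ the pair $(\alpha_i^m,\beta_i^m)$ is nonzero whenever $i>m$ has a neighbor $j\le m$ in the graph of $A$.

If $j<i$ is the least neighbor of $i$ in that graph, then $L_{ih}=U_{hi}=0$ for $h<j$, while $L_{ij}$ and $U_{ji}$ are nonzero. For $m=2$ the pair is $(L_{i2},-\tau_0U_{1i})$, so $(*)$ holds. Choose the weights at 2 so that $\gamma_{i2}\ne0$ for all $i\ge3$ with $i\sim2$.

At stage $m\ge3$, the pair $(\alpha,\beta)=(\alpha_m^{m-1},\beta_m^{m-1})$ is nonzero, and
$$s_m=r_m-\alpha,\qquad t_m=\rho_mr_m-\beta.$$
Take $r_m=\alpha$ if $\alpha\ne0$, and $r_m=\beta/\rho_m$ otherwise. Then $r_m\ne0$, one of $s_m,t_m$ is zero, and the other is an injective function of $\rho_m$. Outside a finite set of values of $\rho_m$, that other number is nonzero and $(*)$ continues to hold.

The numbers $\rho_{p(m)}$ and $\gamma_{m,p(m)}$ are already fixed and nonzero. We can therefore choose the weights at $m$ so that $\rho_m$ avoids this finite set and $\gamma_{im}\ne0$ for all $i\ge2$ with $i\sim m$.

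At the resulting point $\theta_0$, all products $s_mt_m$ vanish. The Jacobian of $(s_mt_m)_{m\ge2}$ is triangular, and for $m\ge3$ its diagonal entries are $t_m+\rho_ms_m\ne0$. This proves the claim.

From now on these weights are fixed, and $\theta$ ranges over a compact neighborhood of $\theta_0$ on which no component vanishes or changes sign. All estimates are uniform there.

*Step 3. The shifts at $2,\dots,n$.* A prime denotes restriction to these indices. For small $\eta>0$ put
$$\xi_j=\eta^{2^j}\quad(j\ge2),\qquad \varepsilon_i=\xi_i\xi_{p(i)}\quad(i\ge3).$$
Then $\xi_{j+1}=o(\xi_j)$ and $\varepsilon_{i+1}=o(\varepsilon_i)$ as $\eta\to0$. For a small vector $z$ let
$$F_k=\operatorname{diag}\big(\xi_j(\pi_k+z_j)/d_{kj}\big)_{j\ge2},\qquad E_k'=F_k^{-1}.$$
With $W_k=A_k'(I+F_kA_k')^{-1}$ we have
$$R_k:=(A_k'+E_k')^{-1}=F_k-F_kW_kF_k.$$
Since the $\pi_k$ sum to zero, the matrix $\hat G=\sum_kD_k'R_k$ has entries
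$$g_{ij}=K\xi_iz_i\,[i=j]-\xi_i\xi_jc_{ij},\qquad c_{ij}=\sum_k(\pi_k+z_i)(W_k)_{ij}(\pi_k+z_j)/d_{kj},$$
where $[\,\cdot\,]$ is 1 if the enclosed statement is true and 0 otherwise.

Given $|\delta|\le\xi_2^2$, we determine $z$ by the condition
$$\hat Gr'=\delta e_2'.\tag{2.4}$$
This reads
$$Kr_iz_i=\sum_j\xi_jc_{ij}r_j+[i=2]\,\delta/\xi_2.$$
For $\|z\|\le1$, the right side and its $z$-derivatives are $O(\xi_2)$. For small $\eta$, the contraction principle gives a solution $z=O(\xi_2)$ that is continuous in $(\theta,\delta)$. In particular, the $F_k$ are nonsingular and $c_{ij}\to\gamma_{ij}$.

For $i\ge3$ and $p=p(i)$ we now have
$$\begin{aligned}
&g_{ip}=-\varepsilon_i(\gamma_{ip}+o(1)),\qquad g_{pi}=-\varepsilon_i(\gamma_{pi}+o(1)),\\
&g_{ij},\ g_{ji}=o(\varepsilon_i)\qquad(2\le j<i,\ j\ne p).
\end{aligned}\tag{2.5}$$
The second line is clear for $j>p$. For $j<p$, all $a_{ij}^k$ and $a_{ji}^k$ vanish. Row $i$ and column $i$ of $A_k'$ are supported on indices at least $p$, so the identities
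$$W_k=A_k'-A_k'F_kW_k=A_k'-W_kF_kA_k'$$
give $c_{ij},c_{ji}=O(\xi_p)$. Hence $g_{ij},g_{ji}=O(\varepsilon_i\xi_j)$.

*Step 4. The shifts and weights at 1.* Put
$$d_{11}=-\pi_1a_{21}^1\xi_2/\tau,\qquad d_{k1}=(1-d_{11})/(K-1)\quad(k\ge2).$$
These numbers are positive for small $\eta$. Let $h_k$ and $f_k^T$ be the first column and first row of $A_k$, each without its first entry. Block inversion gives
$$B_k^{-1}=(0\oplus R_k)+\nu_k\begin{bmatrix}1\\-R_kh_k\end{bmatrix}\begin{bmatrix}1&-f_k^TR_k\end{bmatrix},$$
and $(E_k)_{11}$ can be chosen to give $\nu_k$ any nonzero value. Take $\nu_1=\mu/d_{11}$ and $\nu_k=\zeta$ for $k\ge2$. This defines a dissolution whenever $\mu\zeta\ne0$. As $\zeta\to0$, its matrix $G$ tends to
$$G_0=(0\oplus\hat G)+\mu uv^T,\qquad u=\begin{bmatrix}1\\-D_1'R_1h_1/d_{11}\end{bmatrix},\quad v=\begin{bmatrix}1\\-R_1^Tf_1\end{bmatrix}.$$
As $\eta\to0$, we have $D_1'R_1/\xi_2\to\pi_1e_2'e_2'^T$. Therefore
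$$u\to u_2:=e_1+\tau e_2,\qquad v\to v_2:=e_1.$$

*Step 5. The leading terms.* The quantity $\chi_m(G_0A)$ is affine in $\mu$. Let $Q_m$ be its coefficient of $\mu$ when $\delta=0$, and put $P_m=\varepsilon_3\cdots\varepsilon_{m+1}$, with $P_1=1$. For $\delta=0$, condition (2.4) gives
$$0\oplus\hat G=\sum_{i,j\ge2,\ i\ne j}g_{ij}r_j\,e_i\Big(\frac{e_j}{r_j}-\frac{e_i}{r_i}\Big)^T.\tag{2.6}$$
We expand as in the matrix-tree theorem. For any vectors $a_\alpha$ and $b_\alpha$, the Cauchy–Binet formula [11] gives
$$\chi_m\Big(\sum_\alpha a_\alpha b_\alpha^TA\Big)=\sum_{|J|=m}\det\big(b_\alpha^TAa_\beta\big)_{\alpha,\beta\in J}.$$
A term of $Q_m$ thus uses $uv^T$ and $m-1$ terms of (2.6). It vanishes unless their edges $\{i,j\}$ are distinct and form a forest, since otherwise the right-hand vectors are dependent.

List the larger endpoints of the edges of such a forest in nondecreasing order. The $j$th is at least $j+2$, because a forest on $\{2,\dots,j+1\}$ has at most $j-1$ edges. By (2.5), the term is $o(P_m)$ unless its edges are exactly $\{p(i),i\}$, $3\le i\le m+1$.

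With $p=p(i)$, the two terms of (2.6) for the edge $\{p,i\}$ add up to $\varepsilon_i(u_i+o(1))v_i^T$, where
$$u_i=\gamma_{ip}r_pe_i-\gamma_{pi}r_ie_p,\qquad v_i=e_i/r_i-e_p/r_p.$$
Multilinearity now gives
$$Q_m/P_m\to\det(v_i^TAu_j)_{i,j=2}^{m+1}\qquad(1\le m\le n-1).$$

In $\mathbb R^{m+1}$, the vectors $v_2,\dots,v_{m+1}$ are a basis of $r_{[m+1]}^\perp$, and $u_2,\dots,u_{m+1}$ are a basis of $\ell_{[m+1]}^\perp$. Indeed, deleting coordinate 2 leaves nonsingular triangular matrices, and orthogonality follows from the definition of the $\rho_i$. The signed maximal minors of these two bases are therefore nonzero multiples of $r_{[m+1]}$ and $\ell_{[m+1]}$. By Cauchy–Binet again, the determinant above is a nonzero multiple of $\ell_{[m+1]}^T\operatorname{adj}(A_{[m+1]})r_{[m+1]}$. Hence
$$Q_m/P_m\to\omega_m(\theta)\phi_{m+1}(\theta)\qquad(1\le m\le n-1),\tag{2.7}$$
where $\omega_m$ is smooth and nowhere zero.

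It remains to treat the determinant. Let $\check G$ be the principal submatrix of $\hat G$ on $3,\dots,n$; an empty determinant is 1. The first entries of $u$, $v$ and $r'$ are all 1, so (2.4) gives
$$\det G_0=\mu\det\hat G=\mu\delta\det\check G.\tag{2.8}$$
At $\delta=0$, expand $\det\check G$ by rows using (2.6). Again only forests contribute, and the dominant term chooses $j=p(i)$ in each row $i$. Thus
$$\det A\,\frac{\det\check G}{P_{n-1}}\to\omega_n(\theta):=\det A\prod_{i\ge3}\frac{\gamma_{i,p(i)}r_{p(i)}}{r_i}\ne0.\tag{2.9}$$

*Step 6. Conclusion.* Introduce a real variable $y$, set $\delta=y/(\mu P_{n-1})$, and define
$$\Psi_m(\theta,y)=\frac{\chi_m(GA)-\kappa_m}{\mu P_m}\quad(m<n),\qquad \Psi_n(\theta,y)=\det(GA)-\kappa_n.$$
For bounded $y$, small $\eta$ and sufficiently large $\mu$, the map $\Psi$ is defined and continuous. Let first $\zeta\to0$, then $\mu\to\infty$, and then $\eta\to0$. Each limit is uniform in $\theta$ and bounded $y$. By (2.7)–(2.9), the result is
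$$\Phi(\theta,y)=(\omega_1\phi_2,\ \dots,\ \omega_{n-1}\phi_n,\ y\omega_n-\kappa_n).$$

By Step 2, $\Phi$ vanishes at $q_0=(\theta_0,\kappa_n/\omega_n(\theta_0))$ and has a nonsingular Jacobian $J$ there. On a closed ball about $q_0$ of small radius $\varrho$,
$$\|J^{-1}\Phi(q)-(q-q_0)\|\le\varrho/2.$$
Choose $\eta$, then $\mu$, and then $\zeta\ne0$ so that $\|J^{-1}(\Psi-\Phi)\|\le\varrho/2$ on this ball. The map $q\mapsto q-J^{-1}\Psi(q)$ sends the ball into itself. By Brouwer's theorem $\Psi$ has a zero, and this zero gives the required dissolution. □

## 3. Examples of terminating multi-splittings

*Example 1. Decomposition by subdomains.* Let $A$ be the five-point Dirichlet matrix of
$$-(c_1u_x)_x-(c_2u_y)_y=f,$$
with arbitrary positive coefficients. Divide the mesh into a checkerboard of $K\ge2$ squares, each containing $s\times s$ points, where $s\ge8$. Put $w=\lfloor(s-2)/6\rfloor$. Take any spanning tree of squares sharing sides, and choose $\Gamma_{kl}$ among the points on the appropriate side of square $k$, omitting its corners. These sets are disjoint, and
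$$|\Gamma|\le4(s-1)K\le48wK.$$
By Theorem 2, some Schwarz multi-splitting terminates in $48K$ steps. The bound is independent of the mesh size and the coefficients.

The order $K$ cannot be lowered for all decompositions. For $K$ strips at least two mesh points wide, $G$ and $H$ are block tridiagonal while $A^{-1}$ is full. Then (2.1) requires $m\ge K-1$. For a square checkerboard this argument gives only order $\sqrt K$, and we do not know the best order in that case.

*Example 2. Decomposition by mesh lines.* Let $A$ be the five-point Laplacian on the unit square, with mesh size $h$ and diagonal entries 4. Take the horizontal and vertical lines as pieces, as in [14, Example 1]. Theorem 3 gives a dissolution with spectral radius zero. In contrast, every dissolution satisfies the energy norm bound
$$\|H\|_A\ge1-\lambda,\qquad \lambda=8\sin^2(\pi h/2).\tag{3.1}$$

To see this, let $J_x$ and $J_y$ multiply the value at $(i,j)$ by $(-1)^i$ and $(-1)^j$, respectively. Each $D_kB_k^{-1}$ commutes with one of them. The quadratic form $g(v)=v^TGv$ therefore satisfies
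$$g(v)=g(J_xv)+g(J_yv)-g(J_xJ_yv).$$
Let $v$ be the unit eigenvector of $A$ for its smallest eigenvalue $\lambda$. The three vectors on the right are unit eigenvectors for $4$, $4$ and $8-\lambda$.

A unit eigenvector $z$ with eigenvalue $\nu$ has energy Rayleigh quotient $1-\nu g(z)$ for $H$. If $\|H\|_A\le1$, it follows that $0\le g(z)\le2/\nu$. Hence $g(v)\le1$, which proves (3.1).

With scalar weights, $H$ is self-adjoint in the energy inner product, so its spectral radius is at least $1-2\pi^2h^2$ whatever the shifts. Passing from scalar to diagonal weights thus lowers the best spectral radius from $1-O(h^2)$ to zero. By (3.1), no estimate of a single step in the energy norm can detect this.

*Example 3. Decomposition by finite elements.* Suppose that at least two symmetric element matrices add up to an irreducible positive definite matrix. Theorem 3 applies on any mesh, for any element order and any coefficients, with no condition on the signs of the entries. It also applies when the sum is symmetric, irreducible and indefinite, provided that its principal minors are nonzero.

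The bound of $n$ steps is optimal within a factor of two for linear elements on an interval with Dirichlet conditions. There $G$ is tridiagonal and $H$ is pentadiagonal, so the right side of (2.1) has half-bandwidth at most $2m-1$. Since $A^{-1}$ is full, $m\ge n/2$.

## 4. A numerical example

Small terminating dissolutions can be found directly. Take the decomposition of [14, Example 2] with three unknowns:
$$A=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{bmatrix},\qquad A_1=\begin{bmatrix}2&-1&0\\-1&1&0\\0&0&0\end{bmatrix},\qquad A_2=A-A_1.$$
With scalar weights, $G$ is symmetric and tridiagonal. It differs from $A^{-1}$, so the iteration cannot terminate. Choose instead
$$E_1=\operatorname{diag}\left(-\tfrac76,\tfrac45,\tfrac{55}{12}\right),\qquad D_1=\operatorname{diag}\left(\tfrac1{12},\tfrac12,\tfrac{11}{12}\right),$$
and obtain $E_2$ and $D_2$ by reversing these diagonals. Both $B_k$ are positive definite, and
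$$G=\begin{bmatrix}\tfrac12&\tfrac16&0\\[2pt]1&\tfrac53&1\\[2pt]0&\tfrac16&\tfrac12\end{bmatrix},\qquad H=\frac16\begin{bmatrix}1\\-2\\1\end{bmatrix}\begin{bmatrix}1&1&1\end{bmatrix}.$$
Thus $H^2=0$. For $b=(1,0,1)^T$ and $x_0=0$, the iterates are
$$x_1=\left(\tfrac12,2,\tfrac12\right)^T,\qquad x_2=(1,1,1)^T=A^{-1}b.$$

The parameters here are of moderate size, whereas the proofs in § 2 use widely separated scales. We leave open which large systems admit terminating multi-splittings with moderate parameters and moderate intermediate iterates.
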